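# The information lost by quantile averaging in the heteroskedastic single-index model

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a location-scale single-index model, every conditional quantile identifies the same index coefficients. We ask how much information is lost by estimating them one quantile at a time and averaging as well as possible. We assume finite Fisher information, a nondegenerate design and the usual Bahadur representation for scale-weighted quantile regressions, and we allow matrix weights on arbitrarily many quantiles. Averaging is efficient exactly when the derivatives of the link and scale functions are proportional. The loss is bounded in terms of the varentropy of the error, when that is finite, and this constant is sharp. Over all designs, efficiency is at least 5/9 for log-concave errors and at least 0.925 for normal errors. No positive bound holds for all error laws: over laws whose Fisher information for scale is at least $t$, the worst-case efficiency is asymptotic to $8t/\pi^2$ as $t\to0$.

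## 1 Introduction

Consider iid observations from

$$Y=g_0(U)+\sigma_0(U)\epsilon,\qquad U=X^\top\beta_0, \tag{1}$$

where $\epsilon$ is independent of $X$ and has density $f$. Parker (2013) estimates $\beta_0$ by averaging single-index quantile regressions. When $\sigma_0$ is constant, the best weights depend only on $f$, and the average approaches the efficiency bound as quantiles are added. When $\sigma_0$ varies, the covariance matrix in his Theorem 2 no longer factors, and he recommends keeping the homoskedastic weights. This leaves a basic question open. Is the efficient estimator among the quantile averages at all, and if not, how far away is it?

The difficulty is that the index moves both location and scale. The regression at the error quantile $x$ sees the two effects only through the single slope $g_0'+x\sigma_0'$. We show that this restriction survives the passage to a continuum of quantiles, and we measure its cost. The cost is governed by two features of $f$: the varentropy $\operatorname{Var}\log f(\epsilon)$ and the Fisher information for scale.

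Efficient combination of regression quantiles goes back to Portnoy and Koenker (1989), and Zhao and Xiao (2014) show in several regression models that optimal combinations approach the Cramér–Rao bound. Two papers are closest to the present one. Xu and Zhao (2022) study a constrained combination of two-step quantile estimators under nonlinear heteroskedasticity. They give a conservative design-free bound on its loss, and the estimator is asymptotically efficient for symmetric errors. In model (1), by contrast, the loss is generally positive even for normal errors. Dimitriadis, Fissler and Ziegel (2022) show that M-estimators for finitely many quantiles can miss the efficiency bound, because their instruments cannot mix quantile levels. The same mechanism operates here. Our contribution is to determine what remains of it when all levels are used, to bound it uniformly over designs, and to find the sharp constants in Theorems 2 and 4.

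## 2 The estimators

Fix the first coordinate of $\beta_0$ at one, and let $\beta$ denote the $d$ remaining coordinates. Write $X_{-1}$ for the corresponding regressors, and put

$$Z=X_{-1}-E[X_{-1}|U],\qquad a=\frac{g_0'(U)}{\sigma_0(U)},\qquad b=\frac{\sigma_0'(U)}{\sigma_0(U)}.$$

By a *design* we mean a choice of $d$, the law of $X$, $\beta_0$, $g_0$ and $\sigma_0$.

### 2.1 Quantile averages

Let $F$ be the distribution function of $\epsilon$, and define

$$\chi_x(\epsilon)=F(x)-1\{\epsilon\le x\},\qquad D(x)=E[(a+bx)^2ZZ^\top].$$

Let $\hat\beta(\tau)$ be the single-index quantile regression at level $\tau=F(x)$, with observations weighted by $1/\sigma_0(U_i)$. Its influence function is

$$\zeta_x=f(x)^{-1}D(x)^{-1}Z\,(a+bx)\,\chi_x(\epsilon). \tag{2}$$

Representations of this kind are given by Kong and Xia (2012) and Parker (2013, Lemma 2), and we take (2) as given. For the unweighted regression, a factor $\sigma_0(U)$ is inserted before $Z$ in (2) and inside the expectation defining $D$. That case is treated in Corollary 1.

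A *quantile average* is an estimator $\sum_{k=1}^mW_k\hat\beta(\tau_k)$, where the $W_k$ are $d\times d$ matrices that sum to the identity. Scalar weights of either sign are a special case. On a fixed grid, replacing the $W_k$ by consistent estimates that sum to the identity does not change the limit distribution.

### 2.2 Two information matrices

Let $s_1=-f'/f$ and $s_2(x)=xs_1(x)-1$ be the location and scale scores. The efficient score and the efficient information are

$$S=Z\{as_1(\epsilon)+bs_2(\epsilon)\},\qquad \mathbf I=E[SS^\top].$$

Ma and Zhu (2013, equation (2.2)) obtain this score in the larger model where $Y$ depends on $X$ only through $U$. It is also the efficient score in (1), because the part removed from the ordinary score, $E[X_{-1}|U](as_1+bs_2)$, comes from perturbing $g_0$ and $\sigma_0$.

Let $\mathcal L$ be the closed linear span in $L^2$ of the coordinates of all the $\zeta_x$, and let $\Pi$ be the coordinatewise projection onto $\mathcal L$. Define

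$$\mathbf J=E[(\Pi S)(\Pi S)^\top].$$

## 3 Asymptotic results

The following conditions are maintained throughout.

**A1** $g_0$ and $\sigma_0>0$ are continuously differentiable, and $0<E[(a^2+b^2)|Z|^2]<\infty$.

**A2** $\operatorname{Var}(Z|U)$ is almost surely finite and positive definite.

**B1** $f$ is absolutely continuous on $\mathbb R$, the set $\{f>0\}$ is an interval $(x_-,x_+)$, and $\int(1+x^2)f'^2/f<\infty$.

**B2** At each level used, $\sqrt n(\hat\beta(\tau)-\beta)=n^{-1/2}\sum_i\zeta_{x,i}+o_p(1)$.

Under A1 and A2, $D(x)$ is singular for at most one $x$, and that level is omitted. Condition B2 is used only to interpret $\mathbf J$, as follows.

**Proposition 1.** *Every quantile average has asymptotic covariance matrix at least $\mathbf J^{-1}$. Along any nested sequence of grids with dense union, the covariance matrices of the optimally weighted averages converge to $\mathbf J^{-1}$.*

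Negative results about $\mathbf J$ therefore apply to all weights, including scalar ones. Positive results use matrix weights when $d>1$.

### 3.1 The size of the loss

**Theorem 1.** *If the random variables $a$ and $b$ are linearly dependent, then $\mathbf J=\mathbf I$. Otherwise $\mathbf I-\mathbf J$ is positive definite.*

The first case includes homoskedasticity, pure scale models, and scales that are affine functions of the link. In the second case, averaging loses information about every linear combination of the coefficients, whatever the error law.

To measure the loss, define

$$\ell=-\log f+E\log f(\epsilon),\qquad v=E\,\ell(\epsilon)^2,$$

$$\mathbf A=E[a^2ZZ^\top],\qquad \mathbf B=E[abZZ^\top],\qquad \mathbf C=E[b^2ZZ^\top].$$

The number $v$ is the varentropy of $f$.

**Theorem 2.** *Suppose $\log f(\epsilon)$ is square integrable. Then*

$$\mathbf I-\mathbf J\preceq v\,\mathbf C. \tag{3}$$

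*If $a$ and $b$ are linearly independent and $g_0$ is replaced by $tg_0$, then*

$$\lim_{t\to\infty}(\mathbf I-\mathbf J)=v\,(\mathbf C-\mathbf B\mathbf A^{-1}\mathbf B), \tag{4}$$

*where $\mathbf A,\mathbf B,\mathbf C$ are computed at $t=1$. In particular, for each such $f$, the constant $v$ in (3) cannot be reduced.*

The proof also identifies what is missing. The coordinates of $S-bZ\,\ell(\epsilon)$ lie in $\mathcal L$. Thus the quantile regressions, together with the $d$ extra moments $bZ\,\ell(\epsilon)$, span the efficient score.

### 3.2 Worst-case efficiency

Let $\operatorname{eff}(f)$ be the largest number such that $\mathbf J\succeq\operatorname{eff}(f)\,\mathbf I$ for every design satisfying A1 and A2.

**Theorem 3.** *If $f$ is log-concave, then $\operatorname{eff}(f)\ge5/9$. If $f$ is also symmetric, then*

$$\operatorname{eff}(f)\ge1-\big(1+\sqrt6/\pi\big)^{-2}>0.684 .$$

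*If $f$ is normal, then $0.925<\operatorname{eff}(f)<0.954$.*

These constants are not claimed to be sharp. Without a shape restriction, the relevant quantity is the Fisher information for scale when location is unknown,

$$\iota(f)=\min_{\mu\in\mathbb R}E\{s_2(\epsilon)-\mu s_1(\epsilon)\}^2 .$$

It is positive and invariant under affine changes of $\epsilon$.

**Theorem 4.** *For every $f$ satisfying B1,*

$$\operatorname{eff}(f)\ge\frac{4\,\iota(f)}{\big(3+\sqrt{9+4\,\iota(f)}\big)^2}. \tag{5}$$

*Moreover,*

$$\inf\{\operatorname{eff}(f):\iota(f)\ge t\}=\Big(\frac8{\pi^2}+o(1)\Big)t\qquad(t\to0), \tag{6}$$

*and (6) remains true when the infimum is restricted to smooth, symmetric, unimodal densities.*

The bound (5) is positive for every $f$ and tends to one as $\iota(f)\to\infty$. By (6), however, optimal quantile averaging can be arbitrarily inefficient, although its efficiency is one for every $f$ under homoskedasticity. The unfavorable densities that we construct have a small Cauchy core and extremely heavy tails.

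The bounds carry over to unweighted regressions. Let $\mathbf J_1$ be the analog of $\mathbf J$ for them.

**Corollary 1.** *If $0<\underline\sigma\le\sigma_0\le\bar\sigma$, then $\mathbf J_1\succeq(\underline\sigma/\bar\sigma)\operatorname{eff}(f)\,\mathbf I$. For every $\kappa>1$, the infimum of $\mathbf J_1/\mathbf I$ over designs with $d=1$ and $\bar\sigma/\underline\sigma\le\kappa$ is at most $\operatorname{eff}(f)$.*

Parker also compares averaging with composite quantile regression, in which all levels share one local slope. The expansion behind his Theorem 3 gives that estimator an influence function of product form.

**Proposition 2.** *For every $f$ there is a design with $d=1$ at which every regular estimator with influence function of the form $\omega(U)Z\psi(\epsilon)$ has efficiency at most $1/2$.*

For log-concave errors, optimal averaging therefore has a strictly better worst case than any such estimator.

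## 4 An exact illustration

Let $\epsilon$ be standard Cauchy, let $d=1$, and suppose $\mathbf A=\mathbf C$ and $\mathbf B=0$. Put $\theta=\pi(\tau-\tfrac12)$. Table 1 gives the efficiencies of the median regression and of three weight densities on the continuum of levels. The calculations are at the end of the Appendix.

| Weights | Weight density, up to a constant | Efficiency |
|---|---|---|
| Median only | point mass at $\theta=0$ | $4/\pi^2\approx0.41$ |
| Optimal under homoskedasticity | $\cos^2\theta\cos2\theta$ | $(\pi^2/12+23/16)^{-1}\approx0.44$ |
| Equal | $1$ | $6/\pi^2\approx0.61$ |
| Optimal | $\cos\theta\cosh\theta$ | $(2/\pi)\coth(\pi/2)\approx0.69$ |

*Table 1: Efficiency of quantile averages with Cauchy errors.*

In this design the homoskedastic weights do worse than equal weights, and no weights recover the last 30 percent of the information.

## 5 Conclusion

When one index drives both location and scale, separate quantile regressions generally fail to span the efficient score. The loss is small for normal errors and uniformly limited for log-concave errors, but it can be almost total when the error law carries little information about scale. These conclusions concern first-order asymptotic variances, with observation weights that do not depend on the quantile level. The sharp constant for log-concave errors remains open.

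## A Mathematical proofs

Write $s=(s_1,s_2)^\top$, and let $L_0^2$ be the mean-zero functions in $L^2(F)$. Under B1, both $f$ and $xf$ vanish at $x_\pm$, so

$$E[\chi_xs]=f(x)(1,x)^\top. \tag{7}$$

**Proof of Proposition 1.** By (7), $E[\zeta_xS^\top]=\mathrm{Id}$. The influence function $\zeta$ of any average therefore satisfies $E[\zeta(\Pi S)^\top]=\mathrm{Id}$. Hence $\mathbf J$ is nonsingular and $\operatorname{Var}\zeta\succeq\mathbf J^{-1}$, by the matrix Cauchy–Schwarz inequality.

On a grid, write the projection of $S$ as $\sum_kA_k\zeta_{x_k}$. Its covariance matrix is $\mathbf J_m=\sum_kA_k$, and the weights $W_k=\mathbf J_m^{-1}A_k$ attain the lower bound $\mathbf J_m^{-1}$ for that grid. Since $x\mapsto Z(a+bx)\chi_x$ is continuous in $L^2$, these projections converge to $\Pi S$. ∎

### A.1 Reduction to a problem in the plane

Let $\mathcal K\subset L_0^2\times L_0^2$ be the closed span of the functions $(1,x)^\top\chi_x$, for $x_-<x<x_+$. For a positive semidefinite $2\times2$ matrix $M$, put

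$$I_M=E[s^\top Ms],\qquad J_M=\sup_{\phi\in\mathcal K}E[2\phi^\top Ms-\phi^\top M\phi].$$

Then $I_M-J_M=\inf_{\delta\in s-\mathcal K}E[\delta^\top M\delta]$. When $M=\mathrm{Id}$, we write $I(f)$ and $J(f)$, or simply $I$ and $J$.

**Lemma 1.** *We have $\operatorname{eff}(f)=\inf_{M\succ0}J_M/I_M=\inf J(\tilde f)/I(\tilde f)$, where $\tilde f$ ranges over the densities of $(\epsilon-\mu)/\lambda$ with $\mu\in\mathbb R$ and $\lambda>0$.*

*Proof.* For $c\in\mathbb R^d$, let $M=E[(c^\top Z)^2(a,b)^\top(a,b)]$. If $\phi\in\mathcal K$, then $c^\top Z(a\phi_1+b\phi_2)\in\mathcal L$. Hence

$$c^\top\mathbf Ic=I_M,\qquad c^\top\mathbf Jc\ge J_M, \tag{8}$$

with equality when $d=1$. If $M=mm^\top\neq0$, then $m_1+m_2x$ vanishes at no more than one point. The functions $(m_1+m_2x)\chi_x$ then span a dense subspace of $L_0^2$, and $J_M=I_M$.

Every $M\succ0$ occurs, up to a multiple, with $d=1$. Take $U$ uniform on $[-1,1]$, and take $X_2=Z$ independent of $U$, with mean zero and variance one. Choose $g_0$ and $\sigma_0$, with $\sigma_0(0)=1$, so that

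$$(a,b)^\top=t\,M^{1/2}(1,\sqrt3\,U)^\top. \tag{9}$$

This design has matrix $t^2M$.

Finally, any $M\succ0$ can be written as $M_{22}T^\top T$ with $T=\begin{pmatrix}\lambda&0\\-\mu&1\end{pmatrix}$. The score vector of $(\epsilon-\mu)/\lambda$ is $Ts$, and the corresponding space is $T\mathcal K$. Thus $I_M=M_{22}I(\tilde f)$ and $J_M=M_{22}J(\tilde f)$. ∎

Part (b) of the next lemma uses the reproducing kernel description of quantile information, as in Parzen (1979).

**Lemma 2.** *(a) A pair $\delta\in L_0^2\times L_0^2$ belongs to $s-\mathcal K$ if and only if $x\delta_1-\delta_2$ has a locally absolutely continuous version on $(x_-,x_+)$ with*

$$(x\delta_1-\delta_2)'=\delta_1-s_1. \tag{10}$$

*(b) $J$ is the minimum of the energy $\int|h'|^2/f$ over absolutely continuous $h:(x_-,x_+)\to\mathbb R^2$ that vanish at both ends and satisfy*

$$h_1(x)+xh_2(x)=(1+x^2)f(x). \tag{11}$$

*The minimizer satisfies $|h|^2\le JF(1-F)$.*

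*Proof.* (a) Since $xs_1-s_2=1$, the claim is that $\mathcal K$ consists of the mean-zero, square-integrable pairs $\phi=(\rho',x\rho'-\rho)$ with $\rho$ locally absolutely continuous. The generators have this form, with $\rho$ a check function. The form is preserved under $L^2(F)$ limits, because $f$ is locally bounded below.

Conversely, take such a $\phi$. Square integrability gives points $y_\pm$, arbitrarily close to $x_\pm$, at which $F(1-F)|\phi|^2$ is arbitrarily small. Replace $\rho$ outside $[y_-,y_+]$ by its tangent lines at $y_\pm$. This makes $\phi$ constant on each tail and changes it arbitrarily little in $L^2(F)$. Next approximate $\rho'$ in $L^2[y_-,y_+]$ by step functions, keeping its values on the tails. The resulting pairs are step functions whose jump at any point $x$ is parallel to $(1,x)$. After centering they are finite combinations of generators, and they converge to $\phi$.

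(b) The maps $\psi=-h'/f$ and $h(x)=E[\chi_x\psi]$ are inverse bijections between finite-energy paths vanishing at both ends and $L_0^2\times L_0^2$. The energy of $h$ is $E|\psi|^2$. By (7), condition (11) says that $\psi-s\perp\mathcal K$. The shortest such $\psi$ is the projection of $s$ onto $\mathcal K$, whose squared norm is $J$. The last assertion follows from Cauchy–Schwarz. ∎

### A.2 The size of the loss

**Proof of Theorem 1.** If $a$ and $b$ are linearly dependent, every $M$ in (8) is singular, so $\mathbf J=\mathbf I$.

Otherwise the matrix $\Gamma=\begin{pmatrix}\mathbf A&\mathbf B\\\mathbf B&\mathbf C\end{pmatrix}$ is positive definite. Indeed, by A2, $Z^\top(ac_1+bc_2)=0$ almost surely forces $ac_1+bc_2=0$, and hence $c_1=c_2=0$. It follows that $\mathcal L$ consists exactly of the sums $\sum_jZ_j(a\phi_{j1}+b\phi_{j2})$ with $\phi_j\in\mathcal K$. Therefore

$$c^\top(\mathbf I-\mathbf J)c=\min E\big[\delta_1^\top\mathbf A\delta_1+2\delta_1^\top\mathbf B\delta_2+\delta_2^\top\mathbf C\delta_2\big], \tag{12}$$

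where $\delta_1,\delta_2$ are $\mathbb R^d$-valued and their $j$th coordinates form a pair in $c_js-\mathcal K$. The minimum is at least $\lambda_{\min}(\Gamma)|c|^2(I-J)$. Since $s_1$ does not vanish identically, $\delta=0$ violates (10). Thus $I>J$. ∎

**Proof of Theorem 2.** Since $\ell'=s_1$, the pair $(0,\ell)$ satisfies (10). Hence $I_M-J_M\le vM_{22}$, and (3) follows from (8).

For (4), use (12) with $t\delta_1$ in place of $\delta_1$ in the objective. Put $\mathbf R=\mathbf C-\mathbf B\mathbf A^{-1}\mathbf B$.

For the upper bound, take $\delta_1=\phi_1/t$ and $\delta_2=c\ell+\phi_2/t$, where the coordinate pairs of $(\phi_1,\phi_2)$ lie in $\mathcal K$. The objective converges to

$$E[\phi_1^\top\mathbf A\phi_1+2\ell\,\phi_1^\top\mathbf Bc]+v\,c^\top\mathbf Cc .$$

The first components of $\mathcal K$ are dense in $L_0^2$, so $\phi_1$ may approach $-\mathbf A^{-1}\mathbf Bc\,\ell$. This gives $v\,c^\top\mathbf Rc$.

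For the lower bound, (3) and $\Gamma\succ0$ show that the minimizers have $t\delta_1$ and $\delta_2$ bounded in $L^2(F)$. Thus $\delta_1\to0$. The constraint reads $(x\delta_1-\delta_2)'=\delta_1-cs_1$, so every weak limit of $\delta_2$ has distributional derivative $cs_1$ and mean zero. Hence $\delta_2$ converges weakly to $c\ell$. The objective is at least $E[\delta_2^\top\mathbf R\delta_2]$, which is weakly lower semicontinuous. This proves (4).

Designs with $\mathbf B=0$ show that $v$ is sharp in (3). ∎

### A.3 Log-concave errors

**Proof of Theorem 3.** Log-concavity is affine invariant, so by Lemma 1 it suffices to bound $J/I$.

*Two admissible residuals.* On each component of $(x_-,x_+)\setminus\{0\}$, let $K$ be the antiderivative of $s_1(x)/x$ with conditional mean zero. Its square integrability is shown below. Because $s_1$ is locally bounded, $K$ has at most a logarithmic singularity at an interior zero. Hence $xK$ is locally absolutely continuous, with derivative $K+s_1$. So $(-K,0)$ satisfies (10), as does $(0,\ell)$, and so does any convex combination of the two.

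Suppose that $EK^2\le\alpha_1^2Es_1^2$ and $v\le\alpha_2^2Es_2^2$. Taking $\delta=(-\alpha_2K,\ \alpha_1\ell)/(\alpha_1+\alpha_2)$ gives

$$I-J\le(\alpha_1^{-1}+\alpha_2^{-1})^{-2}\,I. \tag{13}$$

*The constant $\alpha_2$.* Every log-concave density on the line has $v\le1$ (Fradelizi, Madiman and Wang, 2016). Integration by parts gives $E[s_2\ell]=1$, so $v\,Es_2^2\ge1$. Thus $v\le v^2Es_2^2\le Es_2^2$, and we may take $\alpha_2=1$.

*The constant $\alpha_1$.* By reflection it suffices to treat a component $(x_0,x_+)$ with $x_0\ge0$. Put

$$y(x)=-\log\frac{1-F(x)}{1-F(x_0)} .$$

Conditionally on this component, $\xi=y(\epsilon)$ is standard exponential. The function $y$ is convex and vanishes at $x_0$, so $y\le xy'$. Regarding $K$ as a function of $y$, we get $|dK/dy|\le|s_1|/y$.

For a smooth $P$ with $P'>0$, Cauchy–Schwarz gives

$$\{K(z)-K(z')\}^2\le\{P(z)-P(z')\}\int_{z'}^z\frac{(dK/dy)^2}{P'}\,dy .$$

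Take expectations over two independent copies of $\xi$, and use

$$\operatorname{Cov}(P(\xi),1\{\xi>y\})=e^{-y}E[P(\xi+y)-P(\xi)].$$

This yields

$$\operatorname{Var}K(\xi)\le\int_0^\infty s_1^2\,\frac{E[P(\xi+y)-P(\xi)]}{y^2P'(y)}\,e^{-y}\,dy. \tag{14}$$

For $P(y)=-2y^{-1/2}$, the numerator is at most $2\int_0^\infty\{z^{-1/2}-(z+y)^{-1/2}\}dz=4\sqrt y$. The fraction in (14) is then at most 4. So $\alpha_1=2$ is admissible, and (13) gives $J/I\ge5/9$.

*Symmetric errors.* Center $f$ at zero. The function $J_M$ is convex in $M$, and by reflection it is unchanged when $M_{12}$ changes sign. Also $I_M$ does not depend on $M_{12}$. It therefore suffices to consider diagonal $M$, which corresponds to $\mu=0$ in Lemma 1.

On the positive half-line, $s_1^2$ is now nondecreasing. With $P=\log$, the fraction in (14) is $y^{-1}E\log(1+y/\xi)$. This is decreasing in $y$, and its integral against $e^{-y}$ is $\operatorname{Var}\log\xi=\pi^2/6$. Chebyshev's association inequality gives $\alpha_1^2=\pi^2/6$.

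*Normal errors.* For $N(0,\varsigma^2)$ we have $K=\operatorname{sign}(x)(|x|-E|\epsilon|)/\varsigma^2$, $v=1/2$ and $Es_2^2=2$. Thus $\alpha_1^2=1-2/\pi$ and $\alpha_2=1/2$, and (13) gives $J/I>0.925$.

For the upper bound, the path $h=f\cdot(1+\gamma x^2,(1-\gamma)x)$ satisfies (11). Its energy is $I-2\gamma+(7\varsigma^2+2)\gamma^2$, where $I=\varsigma^{-2}+2$. Minimizing over $\gamma$ and taking $\varsigma^2=7^{-1/2}$ gives $J/I\le1-(2+\sqrt7)^{-2}<0.954$. ∎

### A.4 General errors

Let $h$ be the minimizer in Lemma 2(b), and put $R=\sqrt J/2$, so that $|h|\le R$. Substitute $x=\tan\theta$, and write

$$h/R=r\,\mathbf n+w\,\mathbf n^\perp,\qquad \mathbf n=(\cos\theta,\sin\theta),\qquad \mathbf n^\perp=(-\sin\theta,\cos\theta).$$

Then $r^2+w^2\le1$, and (11) says that $r=f/(R\cos\theta)$. Until the end of the proof of Lemma 4, primes denote derivatives in $\theta$, and integrals are over the set where $r>0$. Define

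$$\langle\psi_1,\psi_2\rangle=\int\psi_1\psi_2\,\frac{\cos\theta}{r}\,d\theta,\qquad L=-\log r\ge0 .$$

The energy of the path $f\cdot(1,x)=Rr\,\mathbf n$ is $I$. Changing variables therefore gives

$$I/R=\|r'\|^2+\|r\|^2,\qquad J/R=\|r'-w\|^2+\|w'+r\|^2=4R. \tag{15}$$

In particular, $\|w\|$ and $\|w'\|$ are finite.

For $0<\kappa\le1$, applying $\log z\le z$ to $z=\kappa|w|\cos\theta/r$ gives

$$|w|L\le\kappa\,\frac{w^2\cos\theta}{r}+|w|\log\frac1{\kappa|w|\cos\theta}. \tag{16}$$

The last term is at most the integrable function $1-\log(\kappa\cos\theta)$. Also $\|rL\|^2\le2$. Hence $|w|L$ and $L|w'|\cos\theta$ are integrable, and

$$\langle r',w\rangle=\int L\,(w'\cos\theta-w\sin\theta)\,d\theta. \tag{17}$$

To justify (17), integrate by parts with $\log\{(1+\kappa)/(r+\kappa)\}$ in place of $L$. This function is bounded and lies between $0$ and $L$. The boundary terms vanish because $w$ tends to zero at both ends. Then let $\kappa\to0$ by dominated convergence.

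**Lemma 3.** $I\le J+3\sqrt J$.

*Proof.* By (15) and (17),

$$\frac{I-J}{R}=\int\Big\{2(L-1)w'-\frac{w'^2}r\Big\}\cos\theta\,d\theta+\int\Big\{-2Lw\sin\theta-w^2e^L\cos\theta\Big\}d\theta .$$

The first bracket is at most $r(L-1)^2=e^{-L}(L-1)^2\le1$. The first integral is therefore at most 2.

Maximizing the second integrand over $L$ bounds it by

$$2|\sin\theta|\,|w|\log\frac{2|\tan\theta|}{e|w|}.$$

Maximizing next over $|w|\le1$ gives $2|\sin\theta|\,m(|\tan\theta|/t_1)$. Here $t_1=e^2/2$, $m(z)=z$ for $z\le1$, and $m(z)=1+\log z$ for $z\ge1$. Integration by parts gives

$$\int_0^{\pi/2}\sin\theta\;m(\tan\theta/t_1)\,d\theta=\frac{\operatorname{arsinh}t_1}{t_1}+\operatorname{arsinh}\frac1{t_1}<0.82 .$$

The second integral is thus less than 4, and $I-J\le6R=3\sqrt J$. ∎

**Lemma 4.** *Consider a sequence of densities satisfying B1 with $J\to0$. Along a subsequence there is $\gamma\in[0,1]$ such that $I/R\to\pi\gamma$ and $\limsup Es_2^2/R\le\pi\gamma/2$.*

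*Proof.* By (15), $\|r'-w\|$ and $\|w'+r\|$ tend to zero. By Lemma 3, $\|r'\|$ is bounded, and hence so is $\|w\|$.

Extend $h/R$ by zero to $(-\pi/2,\pi/2)$. Since $r\le1$,

$$\int|(h/R)'|^2\cos\theta\,d\theta\le4R\to0 .$$

A subsequence of $h/R$ therefore converges locally uniformly to a constant vector of length at most one. Its inner product with $\mathbf n(\theta)$ is nonnegative for every $\theta$, so it equals $(\gamma,0)$ for some $\gamma\in[0,1]$. Thus

$$r\to\gamma\cos\theta,\qquad w\to-\gamma\sin\theta,\qquad \|r\|^2\to\pi\gamma/2 .$$

By (17) and $\langle rL,w'+r\rangle\to0$,

$$\|r'\|^2=\langle r',w\rangle+o(1)=-\int rL\cos\theta\,d\theta-\int wL\sin\theta\,d\theta+o(1).$$

The function $rL$ is bounded. The functions $wL$ are uniformly integrable, by (16) with $\kappa$ small. If $\gamma>0$, the right side therefore converges to

$$\gamma\int_{-\pi/2}^{\pi/2}\cos2\theta\,\log(\gamma\cos\theta)\,d\theta=\frac{\pi\gamma}2 .$$

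If $\gamma=0$, then (16) gives $\int|w|L\le\kappa\|w\|^2+o(1)$ for every $\kappa$, so the limit is zero. In both cases $I/R\to\pi\gamma$.

Finally,

$$Es_1^2/R=\|(r\cos\theta)'\|^2=\|w\cos\theta-r\sin\theta\|^2+o(1).$$

By Fatou's lemma, its lower limit is at least $\gamma\int_{-\pi/2}^{\pi/2}\sin^22\theta\,d\theta=\pi\gamma/2$. Subtracting from $I/R$ completes the proof. ∎

**Proof of Theorem 4.** Lemma 3 gives $J/I\ge4I/(3+\sqrt{9+4I})^2$, and the right side increases with $I$. Every affine image of $f$ has $I\ge Es_2^2\ge\iota(f)$. So (5) follows from Lemma 1.

*Lower bound in (6).* Suppose it fails. By Lemma 1 there are $C<8/\pi^2$, a sequence $t\to0$, and densities with $Es_2^2\ge t$ and $J/I\le Ct$. Lemma 3 gives

$$\sqrt J\le\frac{3J/I}{1-J/I}\to0 .$$

Since $J=4R^2$, we have

$$C\ge\frac{J}{I\,Es_2^2}=\frac{4}{(I/R)(Es_2^2/R)} .$$

Along the subsequence in Lemma 4, the right side has lower limit at least $8/\pi^2$. This is a contradiction.

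*Upper bound in (6).* Let $\alpha\to0$, put $\nu=\alpha^3$, and define

$$f(x)=\frac{\alpha}{\pi(1+x^2)}+(1-\alpha)k(x),\qquad k(x)=c_\nu(1+x^2)^{-(1+\nu)/2},$$

where $c_\nu\sim\nu/2$ normalizes $k$. This $f$ is smooth, symmetric and unimodal. The location and scale informations of the rescaled Student density $k$ are $\nu(\nu+1)/(\nu+3)$ and $2\nu/(\nu+3)$, so $I(k)=\nu$. By convexity of Fisher information, $f$ satisfies B1.

The functions $f/\alpha$ and $f'/\alpha$ converge pointwise to the Cauchy density and its derivative. Both Cauchy informations equal $1/2$. Fatou's lemma and symmetry therefore give

$$I\ge(1-o(1))\alpha,\qquad \iota(f)=Es_2^2\ge(\tfrac12-o(1))\alpha. \tag{18}$$

Put $u(x)=\{F(|x|)-F(1)\}_+/\{1-F(1)\}$. The path

$$h=(1-\alpha)k\cdot(1,x)+\frac\alpha\pi\Big(1-u,\ \frac ux\Big)$$

vanishes at $\pm\infty$ and satisfies (11). We bound the energy of each piece.

- The first summand has energy at most $\nu$, because $f\ge(1-\alpha)k$.
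- The function $1-u$ has energy $2/\{1-F(1)\}$, which tends to 4.
- For $x\ge1$ we have $f=O(\alpha)$, $u=O(\alpha(1+\log x))$ and $f\ge\alpha/(2\pi x^2)$. Hence $\int_1^\infty u'^2/(x^2f)$ and $\int_1^\infty u^2/(x^4f)$ are both $O(\alpha)$, and $u/x$ has energy $O(\alpha)$.

The triangle inequality and Lemma 2(b) give $\sqrt J\le(2+o(1))\alpha/\pi$. With (18),

$$\operatorname{eff}(f)\le(4/\pi^2+o(1))\alpha .$$

For fixed $\kappa>0$, the choice $\alpha=(2+\kappa)t$ makes $\iota(f)\ge t$ for all small $t$. Letting $\kappa\to0$ proves (6). ∎

### A.5 Remaining proofs

**Proof of Corollary 1.** The unweighted influence functions span $\sigma_0(U)\mathcal L$. Hence

$$c^\top\mathbf J_1c=\sup_{\zeta\in\mathcal L}E[2\sigma_0\zeta\,c^\top S-\sigma_0^2\zeta^2].$$

Let $N=E[\sigma_0(c^\top Z)^2(a,b)^\top(a,b)]$, and let $M$ be as in (8), so that $N\succeq\underline\sigma M$. Using $\sigma_0^2\le\bar\sigma\sigma_0$,

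$$c^\top\mathbf J_1c\ge J_N/\bar\sigma\ge\operatorname{eff}(f)\,I_N/\bar\sigma\ge(\underline\sigma/\bar\sigma)\operatorname{eff}(f)\,I_M .$$

When $d=1$, using $\sigma_0^2\ge\underline\sigma\sigma_0$ gives $\mathbf J_1\le J_N/\underline\sigma$. In design (9) with $t\to0$, we have $\sigma_0\to1$ uniformly and $N/t^2\to M$. The finite convex function $M\mapsto J_M$ is continuous on the positive definite matrices. So $\limsup\mathbf J_1/\mathbf I\le J_M/I_M$, and Lemma 1 finishes the proof. ∎

**Proof of Proposition 2.** Take (9) with $t=1$ and $M=(E[ss^\top])^{-1}$, so that $\mathbf I=2$. Put $m=E[\psi s]$. Bessel's inequality gives $m^\top Mm\le E\psi^2$. Regularity requires $E[\omega Z\psi S]=1$, so

$$1=\big(E[\omega Z^2(am_1+bm_2)]\big)^2\le E[\omega^2Z^2]\;m^\top Mm\le E[\omega^2Z^2\psi^2].$$

The asymptotic variance is therefore at least $1=2/\mathbf I$. ∎

**Calculations for Table 1.** The angle $\theta=\arctan\epsilon$ is uniform, $s=(\sin2\theta,-\cos2\theta)^\top$ and $I=1$. The product $f(x)D(x)$ is constant. A weight density $\eta(\theta)$ therefore gives an influence function proportional to $Z(a\phi_1+b\phi_2)$, where $\phi$ is centered and $d\phi/d\theta=\eta(\theta)(1,\tan\theta)$. The efficiency is $(E\phi^\top s)^2/E|\phi|^2$.

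The homoskedastic optimal weights are proportional to $(-\log f)''(x)=2\cos^2\theta\cos2\theta$. Up to multiples, the four rows of the table have $\phi$ equal to

$$(\operatorname{sign}\theta,\ 0),\qquad \big(\theta+\sin2\theta+\tfrac14\sin4\theta,\ -\tfrac14\cos4\theta\big),$$

$$\big(\theta,\ -\log(2\cos\theta)\big),\qquad \sinh\theta\;\mathbf n-\cosh\theta\;\mathbf n^\perp .$$

Integration gives the stated values. The last is optimal by Lemma 2(b), because the path

$$h=\frac1\pi\Big\{(1,0)+\frac{\sinh\theta}{\sinh(\pi/2)}\,\mathbf n^\perp\Big\}$$

vanishes at both ends, satisfies (11), and has energy $(2/\pi)\coth(\pi/2)$. ∎

## References

Dimitriadis, T., T. Fissler and J. Ziegel (2022). The efficiency gap. arXiv:2010.14146.

Fradelizi, M., M. Madiman and L. Wang (2016). Optimal concentration of information content for log-concave densities. In *High Dimensional Probability VII*, 45–60. Birkhäuser.

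Kong, E. and Y. Xia (2012). A single-index quantile regression model and its estimation. *Econometric Theory* 28, 730–768.

Ma, Y. and L. Zhu (2013). Efficient estimation in sufficient dimension reduction. *Annals of Statistics* 41, 250–268.

Parker, T. (2013). Efficient combination of conditional quantile information for the single-index model. Working paper.

Parzen, E. (1979). Nonparametric statistical data modeling. *Journal of the American Statistical Association* 74, 105–121.

Portnoy, S. and R. Koenker (1989). Adaptive L-estimation for linear models. *Annals of Statistics* 17, 362–381.

Xu, Z. and Z. Zhao (2022). Efficient estimation for models with nonlinear heteroscedasticity. *Journal of Business & Economic Statistics* 40, 1498–1508.

Zhao, Z. and Z. Xiao (2014). Efficient regressions via optimally combining quantile information. *Econometric Theory* 30, 1272–1314.
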